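# Worst of Both: Tight Worst-Case Regret for Tabular COMBO with Full Model Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

COMBO is a model-based offline reinforcement learning algorithm that replaces uncertainty estimation with a penalty on model rollouts. It mixes real and synthetic backups in proportions $f$ and $1-f$, and its analysis suggests that a suitable $f$ inherits the better of the model-free and model-based guarantees. We determine what the fixed points of its tabular, full-rollout form achieve. Let $H\ge10$ be the effective horizon and let $C\ge6$ bound the single-policy concentrability. Let $\epsilon_s,\epsilon_m>0$ bound the root-mean-square Hellinger errors, on the data, of the empirical and learned dynamics. Under the best tuning, the worst-case normalized regret is of order $\min\{1,H\sqrt C\max(\epsilon_s,\epsilon_m)\}$. For fixed $f<1$, it does not vanish with the errors. We then allow any continuous nondecreasing functions of the rollout-to-data ratio as the penalty and the weight on model backups. The best worst-case regret in this family is of order $\min\{1,\sqrt{HC}\min(\epsilon_s,\epsilon_m)+H^2C\epsilon_m^2\}$, up to a factor $\log H$ in the last term. The upper bound comes from penalizing only the rollout mass that exceeds a multiple of the data. We also give a three-state counterexample to COMBO's published lower-bound guarantee.

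## 1 Introduction

Offline reinforcement learning (RL) must produce a policy from a fixed dataset, so it must guard against actions that only look good because of estimation error. Model-based methods usually do this with an estimate of where the model is wrong [3, 4], or with a set of plausible models [7, 8]. Both are hard to obtain for large models.

Yu et al. [1] proposed COMBO as an alternative. It rolls out the current policy in a learned model and lowers the critic wherever the rollouts are more frequent than the data. They state that the critic lower-bounds the return once the penalty weight $\beta$ is large. They also argue that the fraction $f$ of real data can be chosen to get the best of the model-free and model-based guarantees. This raises two questions. What can tuning $f$ and $\beta$ achieve? And how much more can be achieved by changing the penalty, while still only comparing rollouts with data?

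Our main contribution answers both questions for the form of the algorithm that [1] analyzes, with a tabular critic and full model rollouts from the initial distribution. The table gives worst-case regret up to universal constants, with each entry capped at 1, in the setting of Section 2.

| Method | Worst-case regret |
|---|---|
| COMBO with given $f$ and the best $\beta$, if $1-f\ge\sqrt{(\epsilon_s^2+\epsilon_m^2)/C}$ | $HC(1-f)$ |
| COMBO with the best $f$ and $\beta$ | $H\sqrt C\,\max(\epsilon_s,\epsilon_m)$ |
| Best ratio critic (Section 3), up to $\log H$ in the last term | $\sqrt{HC}\,\min(\epsilon_s,\epsilon_m)+H^2C\epsilon_m^2$ |
| Best unrestricted method | $\sqrt{HC}\,\min(\epsilon_s,\epsilon_m)$ |

The last row follows from standard arguments and serves as a benchmark. Relative to it, COMBO pays for the worse of its two estimates and loses a further factor $\sqrt H$. A change to its loss removes both defects at first order, without an uncertainty estimate. The squared model error remains, and no ratio critic can remove it, however small the sampling error is.

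## 2 Preliminaries

**Markov decision processes.** We consider a finite MDP with kernel $P$, known rewards $r\in[0,1]$, initial distribution $\mu_0$ and discount $\gamma$. Action sets may depend on the state. Write $H=1/(1-\gamma)$. For a kernel $K$, let $d_K^\pi$ be the normalized discounted state-action occupancy of a policy $\pi$. Its normalized return is $J_K(\pi)=\mathbb E_{d_K^\pi}r\in[0,1]$, and $J=J_P$. For any nonnegative measure $m$ we write $\mathbb E_mg=\sum mg$.

**Data and model.** The learner has a data distribution $d$, an empirical kernel $\bar P$ and a learned model $\hat P$. As in [1, Appendix A], $d$ is positive on every pair. Let $h^2(p,q)=1-\sum\sqrt{pq}$ be the squared Hellinger distance, applied to kernels pair by pair. An *instance* consists of these objects and a comparator policy $\pi^\star$, subject to

$$
d_P^{\pi^\star}\le Cd,\qquad \mathbb E_d\,h^2(\bar P,P)\le\epsilon_s^2,\qquad \mathbb E_d\,h^2(\hat P,P)\le\epsilon_m^2. \tag{1}
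$$

The first condition is single-policy concentrability [5]. The other two control errors only on average over the data, which is the kind of guarantee that maximum likelihood provides [7, 8]. The regret of $\pi$ is $\operatorname{Reg}(\pi)=J(\pi^\star)-J(\pi)$.

Unless stated otherwise, $H\ge10$, $C\ge6$ and $\epsilon_s,\epsilon_m\in(0,1]$. We put

$$
\epsilon=\sqrt{\epsilon_s^2+\epsilon_m^2},\qquad \epsilon_{\min}=\min(\epsilon_s,\epsilon_m).
$$

The letter $c$ denotes positive universal constants. In every hard instance, $d$ is the occupancy of a behavior policy, or a sample from it, and $\pi^\star$ is optimal.

**COMBO.** Given $\pi$, let $\rho=d_{\hat P}^\pi$ be its rollout distribution. Let $\bar{\mathcal B}^\pi$ and $\hat{\mathcal B}^\pi$ be the Bellman operators of $\bar P$ and $\hat P$. With $\pi$ as the rollout policy, the critic update [1, Eq. 2] minimizes

$$
\beta(\mathbb E_\rho Q-\mathbb E_dQ)+\frac f2\,\mathbb E_d(Q-\bar{\mathcal B}^\pi Q^k)^2+\frac{1-f}2\,\mathbb E_\rho(Q-\hat{\mathcal B}^\pi Q^k)^2, \tag{2}
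$$

where $\beta\ge0$ and $f\in(0,1]$. The actor is then improved on the states of $fd+(1-f)\rho$ [1, Algorithm 1].

## 3 Rollout-Ratio Critics

**Policy evaluation.** The minimizer of (2) depends on $\rho$ and $d$ only through $w=\rho/d$. This suggests a larger family. A *ratio critic* is a pair of continuous nondecreasing functions: a penalty $\phi:[0,\infty)\to\mathbb R$ and a model weight $\theta:[0,\infty)\to[0,1]$. Its estimate $\hat Q^\pi$ is the Q-function of $\pi$ for the reward $r-\phi(w)$ and the kernel

$$
\tilde P=(1-\theta(w))\bar P+\theta(w)\hat P.
$$

The functions may depend on $H,C,\epsilon_s,\epsilon_m$. Minimizing (2) pair by pair shows that COMBO is the ratio critic

$$
\phi(w)=\frac{\beta(w-1)}{f+(1-f)w},\qquad \theta(w)=\frac{(1-f)w}{f+(1-f)w}. \tag{3}
$$

The analysis in [1] uses the same $\phi$ with the constant weight $\theta=1-f$. All our statements about COMBO hold for both weights.

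**Policy improvement.** A policy is *stable* if it is greedy for its own critic $\hat Q^\pi$ at every state. These are the fixed points of the actor-critic iteration. They exist by Kakutani's theorem, because $\hat Q^\pi$ is continuous in $\pi$. A stable policy is optimal for the reward $r-\phi(w)$ and kernel $\tilde P$, with its own $w$ held fixed. Our upper and lower bounds both apply to every stable policy, so it does not matter which one is selected.

**The excess critic.** Put $\tau=10C$, and let $\rho_+=(\rho-\tau d)_+$ be the excess rollout mass. We replace (2) with

$$
2H\,\mathbb E_{\rho_+}Q+\frac\tau2\,\mathbb E_d(Q-\bar{\mathcal B}^\pi Q^k)^2+\frac12\,\mathbb E_{\rho_+}(Q-\hat{\mathcal B}^\pi Q^k)^2 .
$$

This is the ratio critic

$$
\theta(w)=(1-\tau/w)_+,\qquad \phi(w)=2H(1-\tau/w)_+, \tag{4}
$$

with both functions zero at $w=0$. Wherever $\rho\le\tau d$, it performs an unpenalized backup on real data.

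## 4 Theoretical Analysis of Ratio Critics

We first revisit the lower-bound property, then determine the regret of COMBO, and finally optimize over all ratio critics. Proofs are in Appendix A.

### 4.1 COMBO Need Not Optimize a Lower Bound

Proposition 4.1 of [1] states that $\mathbb E_{\mu_0,\pi}\hat Q^\pi\le\mathbb E_{\mu_0,\pi}Q^\pi$ for large enough $\beta$. This fails even with no sampling error and an almost exact model.

**Proposition 4.1 (Overestimation).** *Fix any $\gamma\in(0,1)$ and $f\in(0,1]$. There are three-state MDPs with $r=0$ and $\bar P=P$, models with arbitrarily small total-variation error at every pair, and policies $\pi$ for which COMBO gives*

$$
\mathbb E_{\mu_0,\pi}\hat Q^\pi=c_0\beta\qquad\text{for all }\beta\ge0,
$$

*where $c_0>0$ depends on the example but not on $\beta$. The true value is zero.*

The proof in [1, Appendix A.2] treats the difference between two Bellman backups of $\hat Q^k$ as independent of $\beta$. However, $\hat Q^k$ itself grows with $\beta$. The penalty has nonnegative mean under $\rho$, but the critic accumulates it under $d_{\tilde P}^\pi$, and there its mean can be negative.

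### 4.2 The Worst-Case Regret of COMBO

COMBO nevertheless has a regret guarantee, and we can identify it up to constants.

**Proposition 4.2 (Tight regret of COMBO).**

*(a) For each $f_0\in(0,1]$ there is a single instance on which, for all $f\le f_0$ and all $\beta\ge0$, every stable policy satisfies*

$$
\operatorname{Reg}(\pi)\ge c\min\{1,\ HC(1-f_0)+H\sqrt C\,\epsilon\}.
$$

*(b) If $1-f\ge\epsilon/\sqrt C$ and $\beta=2Hf(1-f)$, then on every instance every stable policy satisfies*

$$
\operatorname{Reg}(\pi)\le91\,HC(1-f).
$$

Take $f_0=1$ in (a) and $1-f=\epsilon/\sqrt C$ in (b). The optimally tuned worst-case regret is then of order $\min\{1,H\sqrt C\epsilon\}$. Since one instance defeats all tunings, even choosing $f$ and $\beta$ by online evaluation does not help. For the values $f\in\{0.5,0.8\}$ used in [1], the worst-case regret is a constant at all positive error levels.

The cause is the concavity of the penalty. To avoid discouraging a covered policy, the penalty must be small at ratios near $C$. It then reaches the scale $H$ of the values only at a very large ratio, and up to that ratio the actor exploits rare errors. Relying on real backups does not avoid the model's error, because the model still decides where the penalty is placed. At a state that the model never reaches, all actions get the same penalty.

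In (1), the empirical kernel is any kernel within the error budget. The lower bound also holds when it comes from an actual sample.

**Proposition 4.3 (Sampled data).** *There is $n_0=n_0(H,C,\epsilon_m)$ with the following property. Fix $n\ge n_0$, an integer $1\le k\le n/(8H)$, and any $f$ and $\beta$. There are an MDP with at most five states and $k+6$ pairs, a behavior policy covering an optimal policy with coefficient $C$, and a fixed model with error at most $\epsilon_m$ under the behavior occupancy, such that the following holds. If $d$ and $\bar P$ are formed from $n$ i.i.d. transitions from that occupancy, then with probability at least $1/20$ every stable policy of COMBO satisfies*

$$
\operatorname{Reg}(\pi)\ge c\min\Big\{1,\ HC(1-f)+H\sqrt C\big(\epsilon_m+\sqrt{k/n}\big)\Big\}.
$$

*This holds whatever values the critic assigns to unseen pairs.*

For comparison, pessimistic value iteration ignores the learned model and has regret $\tilde O(\sqrt{HC/n})$ on MDPs with a bounded number of states [6].

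### 4.3 How Far the Critic Can Be Improved

**Proposition 4.4 (Lower bound for all ratio critics).** *For every ratio critic there is an instance on which every stable policy satisfies*

$$
\operatorname{Reg}(\pi)\ge c\min\Big\{1,\ \sqrt{HC}\,\epsilon_{\min}+\frac{H^2C\epsilon_m^2}{\log H}\Big\}.
$$

The last term comes from misplaced conservatism. The model wrongly routes some rollouts into a rare state that the optimal policy also visits. The critic penalizes that state, and the actor moves away from a good action whose own transition is known exactly. A chain of about $\log_2H$ states hides the penalty from the action that caused it.

**Proposition 4.5 (Regret of the excess critic).** *On every instance, every stable policy of the critic (4) satisfies*

$$
\operatorname{Reg}(\pi)\le33\sqrt{HC}\,\epsilon_s+2080\,H^2C(\epsilon_s^2+\epsilon_m^2).
$$

*With the same penalty and $\theta\equiv1$, the bound holds with $\epsilon_m$ in place of $\epsilon_s$.*

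Use (4) when $\epsilon_s\le\epsilon_m$, and $\theta\equiv1$ otherwise. The regret is then $O(\sqrt{HC}\epsilon_{\min}+H^2C\epsilon_m^2)$, which matches Proposition 4.4 up to the logarithm. Each of the two critics depends only on $H$ and $C$. Choosing between them requires knowing which error is smaller, but neither uses the size of an error.

The unrestricted optimum is of order $\min\{1,\sqrt{HC}\epsilon_{\min}\}$ (Appendix A.7). The critic (4) attains it whenever $\epsilon_s\le\epsilon_m$ and $\epsilon_m^2\le\epsilon_s/(H^{3/2}\sqrt C)$. Thus, for fixed $H$ and $C$, a model with error of order $\sqrt{\epsilon_s}$ is accurate enough to supply the conservatism. At that level of model error, optimally tuned COMBO has worst-case regret of order $\sqrt{\epsilon_s}$ instead of $\epsilon_s$.

## 5 Related Work

**Model-based offline RL.** MOPO and MOReL [3, 4] rely on pointwise error estimates, and count-based pessimism is minimax optimal up to logarithms in tabular MDPs [6]. Uehara and Sun [7] plan against a set of plausible models, and Wang et al. [8] obtain horizon-free bounds for that method. Our unrestricted benchmark uses their approach. Proposition 4.5 matches the benchmark's leading term with no set of models and no confidence radius. We know of no earlier matching regret bounds for COMBO, or lower bound covering all ratio critics.

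**Conservatism without uncertainty estimates.** COMBO extends CQL [2], which has since been analyzed under function approximation [12]. Density-ratio methods [9, 10, 11] have guarantees under single-policy concentrability, given suitable classes of weights and values. The closest lower bounds show that behavior-regularized weight learning [10] and a squared Bellman regularizer [11] are statistically suboptimal. Xi and Xie [17] settle horizon dependence for value-based learning under Bellman completeness. These results do not address a penalty computed under one kernel and propagated under another.

**Techniques.** In one-step problems, Huang et al. [13] show that $\chi^2$ regularization optimally trades coverage against mean-square reward error. Proposition 4.2(b) uses the same balance. The excess critic draws on truncated backups [14] and clipped occupancies [15], and our killed chains resemble the absorbing state of [4]. Rare actions that are sampled once and look optimal are a standard device [5, 16]. Lemma A.1 is a discounted form of the known Hellinger chain rule [18], which we prove for completeness.

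## 6 Conclusion

In the tabular, full-rollout setting, COMBO's worst-case regret is governed by the larger of its two errors. Penalizing only excess rollout mass makes the model error second order, and no ratio critic can remove it further. Our results concern fixed points with exact ratios and known rewards. They do not establish convergence of the iteration, and they do not cover neural critics or the short branched rollouts used in the experiments of [1]. The excess critic also needs a bound on $C$. The factor $\log H$ between Propositions 4.4 and 4.5 remains open.

## A Proofs from Section 4

Write $e_s=h^2(\bar P,P)$, $e_m=h^2(\hat P,P)$ and $e=e_s+e_m$, all functions of the pair. Thus $\mathbb E_de\le\epsilon^2$. We use that $h$ is a metric, that $h^2$ is jointly convex and obeys data processing, and that $\mathrm{TV}\le\sqrt2h$. For distributions $p,q$ and $0\le g\le1$, Minkowski's inequality gives $\sqrt{\mathbb E_pg}\le\sqrt{\mathbb E_qg}+\sqrt2h(p,q)$. Hence

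$$
\mathbb E_pg\le2\mathbb E_qg+4h^2(p,q). \tag{5}
$$

### A.1 Three Useful Lemmas

**Lemma A.1.** *Let $K,K'$ be kernels and $\xi=\mathbb E_{d_K^\pi}h^2(K,K')$. Then $h^2(d_K^\pi,d_{K'}^\pi)\le10H\xi$ and $|J_K(\pi)-J_{K'}(\pi)|\le\sqrt{20H\xi}$.*

*Proof.* Run $\pi$ under $K$. Put $g_i=h^2(K,K')(s_i,a_i)$ and

$$
Z_t=\prod_{i<t}\sqrt{\frac{K'(s_{i+1}\mid s_i,a_i)}{K(s_{i+1}\mid s_i,a_i)}}.
$$

Given the history through $a_i$, the mean of $Z_{i+1}$ is $Z_i(1-g_i)$. Also, $Z_i^2$ is a supermartingale. Fix $t$ and let $\Sigma_t=\sum_{i<t}\mathbb Eg_i$. Let $\zeta$ be the first $i$ with $Z_i>2$, capped at $t$. Then

$$
1-\mathbb EZ_\zeta=\mathbb E\sum_{i<\zeta}Z_ig_i\le2\Sigma_t,\qquad \mathbb E(Z_\zeta-1)^2\le2-2\mathbb EZ_\zeta\le4\Sigma_t.
$$

On $\{\zeta<t\}$ we have $Z_\zeta\le2(Z_\zeta-1)^2$. Therefore

$$
1-\mathbb EZ_t\le1-\mathbb EZ_\zeta+\mathbb E[Z_\zeta\mathbf 1\{\zeta<t\}]\le10\Sigma_t.
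$$

The left side is the squared Hellinger distance between the two laws of the path through $(s_t,a_t)$. Project onto $(s_t,a_t)$ and average with weights $(1-\gamma)\gamma^t$. Since $\sum_t(1-\gamma)\gamma^t\Sigma_t=\gamma H\xi$, the first claim follows. The second follows from $\mathrm{TV}\le\sqrt2h$. ∎

We also need killed chains. Suppose $0\le K_0\le K$ entrywise and the rows of $K_0$ sum to $1-\chi(s,a)$. The occupancy $m$ of $\pi$ under $K_0$ satisfies $m\le d_K^\pi$. Summing its flow equations gives $1-\sum m=\gamma H\mathbb E_m\chi$. Consequently,

$$
\mathbb E_mr\le J_K(\pi)\le\mathbb E_mr+H\mathbb E_m\chi. \tag{6}
$$

**Lemma A.2.** *Let $\chi$ take values in $[0,1]$. Suppose four kernels satisfy $K\ge(1-\chi)K_1$ and $K'\ge(1-\chi)K_1'$. Then*

$$
J_K(\pi)-J_{K'}(\pi)\le H\,\mathbb E_{d_K^\pi}\chi+\sqrt{20H\,\mathbb E_{d_K^\pi}\big[(1-\chi)h^2(K_1,K_1')\big]}.
$$

*Proof.* Let $m,m'$ be the occupancies under $(1-\chi)K_1$ and $(1-\chi)K_1'$. By (6), the left side is at most $H\mathbb E_m\chi+\mathbb E_mr-\mathbb E_{m'}r$. Send the missing mass of both killed kernels to a new absorbing state with zero reward. The completed kernels have squared Hellinger distance $(1-\chi)h^2(K_1,K_1')$. Apply Lemma A.1 to them, and use $m\le d_K^\pi$. ∎

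**Lemma A.3.** *Suppose $\phi=2H\psi$ up to an additive constant, where $0\le\psi\le1$. For a stable $\pi$, regard $\psi(w)$ as a function of the pair, and put*

$$
\sigma=d_{\tilde P}^\pi,\qquad A^\star=J(\pi^\star)-J_{\tilde P}(\pi^\star),\qquad A=J_{\tilde P}(\pi)-J(\pi).
$$

*Then*

$$
\operatorname{Reg}(\pi)\le A^\star+A+4HC\,\mathbb E_d\psi-2H\,\mathbb E_\sigma\psi+80H^2C\epsilon^2.
$$

*Proof.* Let $\sigma^\star=d_{\tilde P}^{\pi^\star}$. Stability gives

$$
J_{\tilde P}(\pi^\star)-J_{\tilde P}(\pi)\le2H(\mathbb E_{\sigma^\star}\psi-\mathbb E_\sigma\psi).
$$

By convexity, $h^2(P,\tilde P)\le e$. Lemma A.1 and (1) then give $h^2(d_P^{\pi^\star},\sigma^\star)\le10HC\epsilon^2$. By (5), $\mathbb E_{\sigma^\star}\psi\le2C\mathbb E_d\psi+40HC\epsilon^2$. ∎

### A.2 Proof of Proposition 4.1

The initial state has actions $a_\pm$, which lead to absorbing states $z_\pm$. Let $d$ be the occupancy of the uniform policy. For small $t>0$, take $\pi(a_\pm)=(1\pm t)/2$ and $u=(2-\gamma)/\gamma$. The model is exact, except that it sends $a_+$ to $z_-$ with probability $(1+u)t/(1+t)$. This error tends to zero with $t$.

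The ratios are $w(a_\pm)=1\pm t$ and $w(z_\pm)=1\mp ut$. Under $\sigma=d_{\tilde P}^\pi$, the absorbing states have masses $\gamma(1\pm v)/2$. For either model weight,

$$
v=t-(1+u)t\cdot\theta(1+t)=\big(f-(1-f)u\big)t+O(t^2).
$$

Since $\phi(1+x)=\beta\big(x-(1-f)x^2+O(x^3)\big)$, we obtain

$$
\begin{aligned}
\mathbb E_\sigma\phi(w)&=\beta\Big[(1-\gamma)ft^2-\gamma\big(uvt+(1-f)u^2t^2\big)+O(t^3)\Big]\\
&=\beta\big[ft^2(1-\gamma-\gamma u)+O(t^3)\big]=\beta\big[-ft^2+O(t^3)\big].
\end{aligned}
$$

The bracket does not depend on $\beta$ and is negative for small $t$. Finally, $\mathbb E_{\mu_0,\pi}\hat Q^\pi=-H\mathbb E_\sigma\phi(w)$. ∎

### A.3 Proof of Proposition 4.2

We first build three instances for an arbitrary ratio critic. Adding a constant to $\phi$ does not change the stable policies, so in all lower bounds we assume $\phi(1)=0$. With $\inf\emptyset=\infty$, define

$$
\omega=\phi(C/2)-\phi(1/3),\qquad W_\phi=\inf\{w:\phi(w)\ge H/20\},\qquad W_\theta=\inf\{w:\theta(w)\ge1/2\}.
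$$

Let $W=\min(W_\phi,W_\theta)$, and note that $W_\phi>1$.

Unless specified otherwise, rewards are zero, states have one action, and $\bar P=\hat P=P$. The distribution $d$ is the behavior occupancy. We fix a stable $\pi$ and write $\hat Q=\hat Q^\pi$ and $V(s)=\max_a\hat Q(s,a)$. For use in Appendix A.4, the arguments for Instances 1–3 allow $d$ to be perturbed by a factor in $[2/3,3/2]$ at every pair other than the lotteries defined below.

**Instance 1: a steep penalty causes bias.** The initial state has actions $a^\star$ and $a_0$, leading to absorbing states with rewards $\Delta\in(0,1]$ and $0$. The behavior policy plays $a^\star$ with probability $1/C$.

Suppose $\Delta\le\omega$ and $\pi(a^\star)\ge7/8$. The ratios are then at least $C/2$ along the first branch and at most $1/3$ along the second. Hence $\hat Q(a^\star)-\hat Q(a_0)\le H(\gamma\Delta-\omega)<0$, contradicting stability. It follows that

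$$
\operatorname{Reg}(\pi)\ge\gamma\Delta/8\ge\Delta/10\qquad\text{whenever }\Delta\le\omega. \tag{7}
$$

**Common part of the other instances.** For Instances 2–5, assume $\omega\le1/20$, so that $|\phi|\le1/20$ on $[1/3,3]$. There are absorbing states $G,N,B$ with rewards $1,\frac12,0$, each with initial mass $1/4$. Every occupancy gives each of them mass in $[1/4,1/2]$, so their ratios lie in $[1/3,3]$. Therefore

$$
|V(G)-H|,\quad|V(N)-H/2|,\quad|V(B)|\ \le\ H/20. \tag{8}
$$

A *lottery* is an action that truly leads to $G$ with probability $2/5$ and to $B$ otherwise. In Instances 2, 3 and 5, an initial state $s_1$ has an action $a_0$ leading to $N$. This action is optimal and has behavior probability at least $1/2$. If $\pi(a_0\mid s_1)\ge1/2$, its ratio is at least $1/3$, and

$$
\hat Q(s_1,a_0)\le0.05+0.55\gamma H<0.55H. \tag{9}
$$

**Instance 2: the model hides a state.** Let $\mu_0(s_1)=1/4$ and $p=\min(1/2,H\epsilon_m^2)$.

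- A second action $\ell$ at $s_1$ has behavior probability $p$. It leads to a state $y$, but the model sends it to $G$.
- At $y$, one action leads to $B$. The other is a lottery with behavior probability $\min(1/2,\epsilon_s^2)$, which both $\bar P$ and $\hat P$ send to $G$.

The two erroneous pairs have mass at most $p/(4H)$ each, and the lottery has mass at most $\epsilon_s^2$. The optimal policy has concentrability at most 2. Thus (1) holds.

The model never reaches $y$, so both actions there pay $\phi(0)\le0$. By (8),

$$
\pi\text{ plays the lottery at }y,\qquad V(y)\ge\gamma V(G)\ge0.85H. \tag{10}
$$

Let $x=\pi(\ell\mid s_1)$, and suppose $x<\min(\frac12,\frac23pW_\phi)$. Then $w(s_1,\ell)<W_\phi$, so $\hat Q(s_1,\ell)\ge-0.05H+0.85\gamma H>0.55H$. By (9), this contradicts stability. The regret is $\frac x4(\frac\gamma2-\frac{2\gamma^2}5)\ge x/50$. Hence

$$
\operatorname{Reg}(\pi)\ge\tfrac1{150}\min\{1,HW_\phi\epsilon_m^2\}. \tag{11}
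$$

**Instance 3: the sample is lucky.** Let $\mu_0(s_1)=1/4$. The second action at $s_1$ is now a lottery with behavior probability $p'=\min(1/2,H\epsilon_s^2)$. The model is exact, but $\bar P$ sends the lottery to $G$. Again (1) holds.

Let $x$ be the probability that $\pi$ gives the lottery, and suppose $x<\min(1/2,p'W)$. Its ratio is below $W$, so its penalty is below $H/20$ and $\tilde P$ sends it to $G$ with probability at least $0.7$. By (8), its Q-value is at least

$$
-0.05H+0.65\gamma H>0.05+0.55\gamma H.
$$

By (9), this contradicts stability. The regret is $\gamma x/40\ge x/50$, so

$$
\operatorname{Reg}(\pi)\ge\tfrac1{100}\min\{1,HW\epsilon_s^2\}\qquad\text{whenever }W\ge1. \tag{12}
$$

**Proof of (a).** Put $\alpha=1-f$. We claim that if COMBO has $\omega\le1/20$ and $W_\phi<\infty$, then

$$
\omega>\frac{HC\alpha}{120},\qquad W\ge\frac{HC}{240\,\omega}. \tag{13}
$$

Indeed, by (3), $W_\phi<\infty$ forces $\beta>\alpha H/20$. Since $C/2-1\ge C/3$,

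$$
\omega\ge\phi(C/2)\ge\frac{\beta C/3}{1+\alpha C/3}.
$$

If $\alpha C\ge3$, this gives $\omega\ge\beta/(2\alpha)>H/40$, a contradiction. Thus $\alpha<3/C\le1/2$ and $\omega\ge\beta C/6$, which proves the first inequality. Next, $\phi(w)\le\beta w$ gives $W_\phi\ge H/(20\beta)$. For either model weight, $W_\theta\ge f/\alpha\ge H/(40\beta)$. Together with $\beta\le6\omega/C$, this proves the second inequality.

Let $\Lambda=\min\{1,HC(1-f_0)+H\sqrt C\epsilon\}$ and $\Delta=\Lambda/240$. Each tuning with $f\le f_0$ falls into one of three cases.

1. If $\omega\ge\Delta$, then Instance 1 has regret at least $\Lambda/2400$.
2. If $\omega<\Delta$ and $W_\phi=\infty$, then Instance 2 has regret at least $1/150$.
3. Otherwise, (13) gives $HC(1-f_0)<\Lambda/2$ and $W\ge HC/\Lambda\ge1$. Hence $H\sqrt C\epsilon\ge\Lambda/2$ and $HW\max(\epsilon_s^2,\epsilon_m^2)\ge\Lambda/8$. By (11) or (12), Instance 2 or 3 has regret at least $\Lambda/1200$.

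The three instances do not depend on $f$ or $\beta$. Take their disjoint union with equal initial weights. This preserves all ratios, and it averages the squared errors and the regrets. The union therefore satisfies (1), and every stable policy has regret at least $\Lambda/7200$. ∎

**Proof of (b).** Put $L=f/(1-f)$ and $\psi(w)=w/(w+L)$. For the stated $\beta$ we have $\phi+\beta/f=2H\psi$, so Lemma A.3 applies. Also $\mathbb E_d\psi\le\mathbb E_dw/L=1/L$, and Lemma A.1 gives $A^\star\le\sqrt{20HC}\,\epsilon$.

To bound $A$, let $K_0=\min(P,\bar P,\hat P)$ entrywise, and let $m$ be the occupancy of $\pi$ under $K_0$. Since $K_0$ lies below $\tilde P$ and $\hat P$, we have $m\le\sigma$ and $m\le\rho$. Its missing mass satisfies

$$
\chi\le\mathrm{TV}(P,\bar P)+\mathrm{TV}(P,\hat P)\le2\sqrt e .
$$

If $w\ge L$, then $\chi\le1\le2\psi$. If $0<w<L$, then $\chi\le w/L+Le/w\le2\psi+Le/w$. If $w=0$, then $m=0$. Applying (6) to $\tilde P$ and to $P$ gives

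$$
A\le H\mathbb E_m\chi\le2H\mathbb E_\sigma\psi+HL\epsilon^2.
$$

Lemma A.3 now yields

$$
\operatorname{Reg}(\pi)\le\sqrt{20HC}\,\epsilon+HL\epsilon^2+4HC/L+80H^2C\epsilon^2.
$$

Let $X=HC(1-f)$. We may assume $X<1$, and then $f\ge1/2$. Since $\epsilon\le\sqrt C(1-f)$, the four terms are at most $2X$, $X$, $8X$ and $80X$. ∎

### A.4 Proof of Proposition 4.3

Apply the three cases above with $f_0=f$ and $\epsilon_s^2=k/n$, and use the single instance that the relevant case selects. We make two changes. In Instance 2, choose the lottery's behavior probability so that its occupancy is $1/n$. This probability is at most $1/2$ for large $n$. In Instance 3, use $k$ lotteries, each with behavior probability $4H/n$ and hence occupancy $1/n$.

All other pairs have deterministic transitions, and their occupancies are bounded below in terms of $H,C,\epsilon_m$. For $n\ge n_0$, with probability at least $0.99$, their empirical frequencies are within a factor $3/2$ of their occupancies. On this event $\bar P=P$ at those pairs, and (7)–(9) apply.

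Call a lottery *lucky* if it is drawn exactly once and leads to $G$. This has probability $\frac25(1-1/n)^{n-1}>1/7$. When the lottery of Instance 2 is lucky, (11) applies.

In Instance 3, the number of lucky lotteries is at most $k$ and has mean above $k/7$. It is therefore at least $k/14$ with probability at least $1/13$. If $\pi(a_0\mid s_1)>1/2$, the argument for (12) shows that each lucky lottery has ratio at least $W$. Each is then played with probability at least $4HW/n$. Thus lotteries receive total probability at least $\min\{1/2,\,2HWk/(7n)\}$, and (12) holds with a smaller constant.

No step uses the critic at an unseen pair. In every case, the required events hold with probability at least $1/13-0.01>1/20$. ∎

### A.5 Proof of Proposition 4.4

If $\omega>1/20$, Instance 1 with $\Delta=1/20$ gives constant regret. Assume $\omega\le1/20$. It suffices to obtain each of the two terms on its own instance.

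**Instance 4: the first-order term.** Let $\Delta=\frac12\min(1,\sqrt{HC}\epsilon_{\min})$. An initial state of mass $1/4$ has actions $a_+$ and $a_-$, each with behavior probability $1/C$, and a third action leading to $B$. Action $a_\pm$ leads to $G$ with probability $\frac12\pm\Delta$ and to $B$ otherwise. Both estimates exchange the transitions of $a_+$ and $a_-$. Each squared error is

$$
\frac{1-\sqrt{1-4\Delta^2}}{2HC}\le\frac{2\Delta^2}{HC}\le\epsilon_{\min}^2,
$$

and (1) holds. If $\pi(a_+)>1/2$, then $a_+$ pays at least the penalty of $a_-$. By (8), it also has a strictly smaller estimated continuation value, which contradicts stability. Hence $\pi(a_+)\le1/2$ and $\operatorname{Reg}(\pi)\ge\gamma\Delta/4$.

**Instance 5: the second-order term.** Set

$$
j=\lceil\log_2H\rceil,\qquad p=\min\Big\{\frac{H\epsilon_m^2}{j},\frac1{HC}\Big\},\qquad \eta=\gamma^jCp,\qquad \Delta=\frac{H\eta}{100}.
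$$

If $W_\phi=\infty$ or $pW>1/2$, then $HW_\phi\epsilon_m^2\ge1$, and (11) gives constant regret. Assume that neither holds. Put $\kappa=1$ if $W=W_\phi$, and $\kappa=1/W_\phi$ otherwise.

Besides $G,N,B$, there are initial states $s_1,s_2,s_3$, each of mass $1/12$.

- States $s_1$ and $y$ are as in Instance 2, with the new $p$, except that the model sends $\ell$ to a state $v_1$.
- For $1\le i\le j$, state $v_i$ leads to $G$. The model sends it to $v_{i+1}$, where $v_{j+1}=q$.
- State $q$ leads to an absorbing state $z$ with probability $\kappa$, and to $B$ otherwise. The model always sends it to $z$.
- At $s_2$, an action $a^\star$ has behavior probability $1/C$. It leads to $q$ with probability $\eta$, to $G$ with probability $\Delta$, and to $B$ otherwise. The other action $a'$ leads to $B$.
- State $s_3$ leads to each of $v_1,\dots,v_j$ with probability $p$, and to $B$ otherwise. The model always sends it to $B$.

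*Step 1: The instance satisfies (1).* Each of $\ell$, the lottery, $q$ and $v_1,\dots,v_j$ contributes at most $p/(12H)$ to the squared model error. State $s_3$ contributes $(1-\sqrt{1-jp})/(12H)\le jp/(12H)$. The total is at most $(2j+3)p/(12H)\le\epsilon_m^2$. Only the lottery has sampling error. The optimal policy plays $a_0$ at $s_1$ and $a^\star$ at $s_2$, and its concentrability is $C$.

*Step 2: The ratios.* Let $x=\pi(\ell\mid s_1)$ and $x^\star=\pi(a^\star\mid s_2)$. For $i\le j$,

$$
d(v_i)=\frac{\gamma p}{12H},\quad \rho(v_i)=\frac{\gamma^ix}{12H},\quad d(q)=\frac{\gamma^{j+1}p}{12H},\quad \rho(q)=\frac{\gamma^{j+1}x+\gamma\eta x^\star}{12H}.
$$

Therefore

$$
w(v_i)\le w(s_1,\ell)=x/p,\qquad w(q)=x/p+Cx^\star,\qquad w(z)=w(q)/\kappa.
$$

The model still never reaches $y$, so (10) holds.

*Step 3: If $x^\star>1/2$, then $V(q)\le-H^2/50$.* Here $w(q)\ge1$, so the penalty at $q$ is nonnegative.

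First suppose $w(q)\ge W$. For either value of $\kappa$, we have $w(z)\ge W_\phi$, and hence $V(z)\le-H^2/20$. Also $\tilde P(z\mid q)\ge1/2$, because either $\kappa=1$ or $w(q)\ge W_\theta$. By (8),

$$
V(q)\le\gamma\Big(-\frac{H^2}{40}+\frac H{40}\Big)=-\frac{\gamma^2H^2}{40}\le-\frac{H^2}{50}.
$$

Now suppose $w(q)<W$, and assume for contradiction that $V(q)>-H^2/50$. Then $x<pW\le1/2$. The $j+1$ pairs $\ell,v_1,\dots,v_j$ all have ratio below $W$, hence penalty below $H/20$ and model weight below $1/2$. The successor of each under $\bar P$ is $y$ or $G$, with value at least $0.85H$. If its successor under $\hat P$ has value at least $0.6H-D$, where $D\ge0$, then its own Q-value is at least

$$
-0.05H+0.725\gamma H-D/2\ge0.6H-D/2.
$$

At $q$ we can take $D=0.6H+H^2/50\le0.08H^2$. After $j+1$ halvings, $\hat Q(s_1,\ell)\ge0.56H$. By (9), this contradicts stability.

*Step 4: The actor avoids the good action.* Suppose $x^\star>1/2$. Then $w(s_2,a^\star)\ge1\ge w(s_2,a')$. By Step 3 and (8),

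$$
\begin{aligned}
\hat Q(s_2,a^\star)-\hat Q(s_2,a')&\le\gamma\eta\big(V(q)-V(B)\big)+\gamma\Delta\big(V(G)-V(B)\big)\\
&\le\gamma\eta\big(-0.02H^2+0.05H+0.011H^2\big)<0.
\end{aligned}
$$

This contradicts stability, so $x^\star\le1/2$ and $\operatorname{Reg}(\pi)\ge\gamma\Delta/24$. Finally, $\gamma^j\ge1-j/H\ge1/2$, so

$$
\Delta\ge\tfrac1{200}\min\{1,\ H^2C\epsilon_m^2/j\}.\qquad∎
$$

### A.6 Proof of Proposition 4.5

Apply Lemma A.3 with $\psi=\theta=(1-\tau/w)_+$. This choice satisfies

$$
(1-\psi)\rho=\min(\rho,\tau d)\le\tau d. \tag{14}
$$

*Step 1: Rollouts track the critic's occupancy.* By convexity and the triangle inequality,

$$
h^2(\hat P,\tilde P)\le(1-\psi)h^2(\hat P,\bar P)\le2(1-\psi)e.
$$

Lemma A.1 with $K=\hat P$, together with (14), gives

$$
\delta:=h^2(\rho,\sigma)\le20H\tau\epsilon^2=200HC\epsilon^2.
$$

*Step 2: The comparator.* Apply Lemma A.2 to $\pi^\star$ with $K=K_1=P$, $K'=\tilde P$, $K_1'=\bar P$ and $\chi=\psi$. By (1),

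$$
A^\star\le HC\,\mathbb E_d\psi+\sqrt{20HC}\,\epsilon_s.
$$

*Step 3: The learned policy.* Let $U=\{\sigma>4\rho\}$. On $U$ we have $(\sqrt\sigma-\sqrt\rho)^2\ge\sigma/4$, so $\sigma(U)\le8\delta$. Set $\chi=1$ on $U$ and $\chi=\psi$ elsewhere. By (14), $(1-\chi)\sigma\le4\tau d$. Apply Lemma A.2 to $\pi$ with $K=\tilde P$, $K_1=\bar P$ and $K'=K_1'=P$. This gives

$$
A\le H\mathbb E_\sigma\psi+8H\delta+\sqrt{800HC}\,\epsilon_s.
$$

*Step 4: The penalties cancel.* Wherever $\psi>0$, we have $d\le\rho/\tau$. By (5),

$$
5HC\,\mathbb E_d\psi\le\tfrac H2\,\mathbb E_\rho\psi\le H\mathbb E_\sigma\psi+2H\delta.
$$

Substitute Steps 2–4 into Lemma A.3. The terms in $\mathbb E_\sigma\psi$ cancel, leaving

$$
\operatorname{Reg}(\pi)\le33\sqrt{HC}\,\epsilon_s+10H\delta+80H^2C\epsilon^2\le33\sqrt{HC}\,\epsilon_s+2080H^2C\epsilon^2.
$$

The critic with $\theta\equiv1$ coincides with (4) on the instance in which $\bar P$ is replaced by $\hat P$. This proves the second claim. ∎

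### A.7 The Unrestricted Benchmark

For the lower bound, compare Instance 4 with the instance whose true kernel equals the two estimates. Both have the same $d,\bar P,\hat P$, but their optimal actions are $a_+$ and $a_-$ respectively. Any method gives one of these actions expected probability at most $1/2$. Its worst-case expected regret is therefore at least $\frac\gamma8\min\{1,\sqrt{HC}\epsilon_{\min}\}$.

For the upper bound we follow [7]. Let $P_0$ be the estimate with the smaller error bound, and let

$$
\mathcal K=\{K:\mathbb E_dh^2(K,P_0)\le\epsilon_{\min}^2\}.
$$

Choose $\pi$ to maximize $\min_{K\in\mathcal K}J_K(\pi)$. The set $\mathcal K$ contains $P$, and each of its members satisfies $\mathbb E_dh^2(K,P)\le4\epsilon_{\min}^2$. Lemma A.1 then gives

$$
J(\pi)\ge\min_{K\in\mathcal K}J_K(\pi^\star)\ge J(\pi^\star)-9\sqrt{HC}\,\epsilon_{\min}.\qquad∎
$$
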